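# LINEAR AND NONLINEAR STEP-SIZE LIMITS OF MULTISTEP FORWARD-BACKWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear problems determine the admissible step size of a forward-backward method that stores $m$ values of a monotone Lipschitz operator $B$. They do for the forward-reflected-backward method, where $m=2$. We show that they need not when $m=3$. In particular, on monotone equations and with inertia in $[0,1/4]$, the three-value method of Dung, Hoa, Hue and Thao can cycle in $\mathbb R^4$ at a step size for which it solves every solvable finite-dimensional linear problem. For inclusions and methods without inertia, we prove that the largest ratio between the step-size limit for affine $B$ and the limit for general $B$ is $(2/\pi+o(1))\log m$ as $m\to\infty$.

**Keywords:** monotone inclusion, splitting method, multistep method, step size, periodic orbit.

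## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. We study the problem

$$\text{find }\bar x\in\mathcal H\text{ such that }0\in(A+B)\bar x,\tag{1.1}$$

which is always assumed to be solvable.

The forward-reflected-backward method (FRB) of Malitsky and Tam [2] reads

$$x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}),$$

and converges weakly if $\gamma L<1/2$. Shehu [3] showed that it fails at $\gamma L=1/2$ when $A$ and $B$ are rotations of the plane. Thus a linear problem is the worst case for FRB.

Dung, Hoa, Hue and Thao [1] added an inertial term and a third value of $B$:

$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\Big(\frac52Bx_k-2Bx_{k-1}+\frac12Bx_{k-2}\Big)\Big].\tag{1.2}$$

They proved weak convergence for $0\le\alpha<1/3$ and $\gamma L<(1-3\alpha)/3$. Without inertia, the weights $(2+t,-1-2t,t)$ are known to work for $\gamma L<1/(2+2|t|)$; see [4]. Longer memory is treated in [5] for strongly monotone, cocoercive operators.

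It is natural to tune such methods on linear examples. We ask whether this remains safe when more values of $B$ are stored, and how large the error can be. Our answers are as follows.

1. For $A=0$ and $0\le\alpha\le1/4$, the step-size limit of (1.2) on finite-dimensional linear problems is $\gamma L=2(1+\alpha)/5$. A nonlinear problem produces a cycle strictly below this limit (Corollary 3.4).
2. For general $A$ and $\alpha=0$, the affine and nonlinear limits of the weights $(2+t,-1-2t,t)$ agree if $t\le0$ and differ if $t\ge4/3$ (Example 1).
3. For general $A$, $\alpha=0$ and $m$ stored values, the largest ratio of the two limits is $(2/\pi+o(1))\log m$ (Theorem 3.6). This is our main result.

As a by-product, we give a four-value method without inertia that converges for all $\gamma L<\sqrt{7/27}\approx0.509$, which is beyond the limit of FRB (Example 2).

The closest earlier results concern minimization, where the heavy ball method tuned on quadratics can cycle on other smooth strongly convex functions [6], [7]. We borrow from [7] the use of roots of unity to build cycles. Our convergence proof is a frequency-domain argument in the tradition of [8].

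The main difficulty lies in the counterexamples. A finite set of data that is both monotone and $L$-Lipschitz need not extend to an operator with both properties [9], so $B$ must be built on the whole space. For Theorem 3.6 we do this with rotations that are switched on slowly on a logarithmic scale, a device that goes back to John [10].

## 2. Preliminaries

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal H$ and of $\ell^2(\mathbb Z;\mathcal H)$. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and $\operatorname{zer}(A+B)$ is the solution set of (1.1). We identify $\mathbb C$ with $\mathbb R^2$.

A real Laurent polynomial $Q(w)=\sum q_jw^j$ acts on sequences by $(Qy)_k=\sum q_jy_{k-j}$. Put $\Delta=1-w$. On the unit circle $w=e^{i\theta}$, put $D=|1-w|^2$, and let $\|Q\|_\infty$ be the maximum of $|Q|$. For finitely supported sequences, Parseval's identity gives

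$$\langle Qy\mid z\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big(Q(w)\langle\hat y(w)\mid\hat z(w)\rangle\big)\,d\theta,\tag{2.1}$$

where $\hat y(w)=\sum y_kw^k$ takes values in the complexification of $\mathcal H$.

**Definition 2.1.** *Let $m\ge2$. Real weights $c_0,\dots,c_{m-1}$ are called reflected if $P(w)=\sum_jc_jw^{j+1}$ satisfies $P(1)=1$ and $P'(1)=0$.*

Equivalently, $P(w)=1-(1-w)^2h(w)/w$, where $h$ is a real polynomial of degree at most $m-1$ with $h(0)=0$ and $h'(0)=1$. On the unit circle,

$$P=1+Dh.\tag{2.2}$$

We use the following classical facts.

- **(F1)** Every monotone operator has a maximally monotone extension. The sum $A+B$ in (1.1) is maximally monotone, so its graph is sequentially closed for the weak-strong topology [11].
- **(F2)** A Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to $\mathbb R^2$ with the same constant (Kirszbraun [12]).
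- **(F3)** For $0\le\theta\le\pi$, we have $0\le\sum_{j=1}^n(1-j/n)\frac{\sin j\theta}{j}\le\frac\pi2$. This follows from the Fejér–Jackson inequality and the positivity of the Fejér kernel [13].
- **(F4)** Let $p\equiv1\pmod4$ be prime, let $\omega=e^{2\pi i/p}$, and let $\lambda_a$ be the Legendre symbol of $a$ modulo $p$. Then $\lambda_{-a}=\lambda_a$ and $\sum_{j\bmod p}\lambda_j\omega^{aj}=\lambda_a\sqrt p$. For all large $s$, the interval $[s,2s]$ contains such a prime [14].

## 3. The multistep method and its step-size limits

**Algorithm 3.1.** *Let $\gamma>0$, let $\alpha\in[0,1/3)$, and let $c_0,\dots,c_{m-1}$ be reflected weights. Given $x_{1-m},\dots,x_0\in\mathcal H$, compute for $k\ge0$*

$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\sum_{j=0}^{m-1}c_jBx_{k-j}\Big].\tag{3.1}$$

We begin with three comments.

1. FRB corresponds to $\alpha=0$ and $h=w$. Method (1.2) corresponds to $h=w-w^2/2$.

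2. Put $\rho=(1-w)(1-\alpha w)$. Then (3.1) says that, for $k\ge1$,
$$(\rho x)_k+\gamma a_k+\gamma(PBx)_k=0,\qquad a_k\in Ax_k.\tag{3.2}$$
On the unit circle,
$$\operatorname{Re}\rho=\frac D2(1-3\alpha+\alpha D).\tag{3.3}$$

3. Let $\ell^*$ be the supremum of all $\ell$ such that $\gamma L<\ell$ guarantees weak convergence to a solution, for every problem (1.1) and all starting points. Define $\ell_{\rm aff}$ in the same way with $B$ restricted to affine operators and $A$ still arbitrary. Clearly $\ell^*\le\ell_{\rm aff}$.

The first lemma reduces convergence to one inequality.

**Lemma 3.1.** *Suppose that there is $\varepsilon>0$ with the following property. For every $\bar x\in\operatorname{zer}(A+B)$ and every finitely supported sequence $y$, the sequence $v_k=\gamma(B(\bar x+y_k)-B\bar x)$ satisfies*

$$\langle\rho y+Pv\mid y\rangle\ge\varepsilon\|\Delta y\|^2.\tag{3.4}$$

*Then the sequence generated by Algorithm 3.1 converges weakly to a point of $\operatorname{zer}(A+B)$.*

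*Proof.* Fix a solution $\bar x$ and an integer $n>m$. Let $y_k=x_k-\bar x$ for $1\le k\le n$, and let $y_k=0$ otherwise. By (3.2), $(\rho y+Pv)_k=-\gamma(a_k+B\bar x)$ for $m<k\le n$. Hence

$$\langle\rho y+Pv\mid y\rangle+\gamma\sum_{k=m+1}^n\langle a_k+B\bar x\mid x_k-\bar x\rangle=C,\tag{3.5}$$

where $C$ does not depend on $n$. The terms of the sum are nonnegative because $A$ is monotone. Therefore (3.4) gives

$$\|x_n-\bar x\|^2+\sum_{k=2}^n\|x_k-x_{k-1}\|^2\le\|\Delta y\|^2\le C/\varepsilon.$$

Thus $(x_k)$ is bounded and $x_k-x_{k-1}\to0$.

Put $r_k=a_k+Bx_k\in(A+B)x_k$. We can rewrite (3.2) as

$$\gamma r=-\Delta s,\qquad s=(1-\alpha w)x-\gamma\frac hw\,\Delta Bx.$$

It follows that $r_k\to0$. By (F1), every weak cluster point of $(x_k)$ is a solution.

By (2.2),

$$\langle Pv\mid y\rangle=\langle v\mid y\rangle+\langle h\Delta v\mid\Delta y\rangle.\tag{3.6}$$

The last term is bounded uniformly in $n$, and $\langle\rho y\mid y\rangle\ge0$ by (3.3). So (3.5) shows that the nonnegative numbers $\langle r_k\mid x_k-\bar x\rangle$ are summable. This holds for every solution $\bar x$.

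Let $\bar x$ and $\bar z$ be two weak cluster points. By subtraction, $\langle r_k\mid\bar x-\bar z\rangle$ is summable, so $\langle s_k\mid\bar x-\bar z\rangle$ converges. Since $s_k-(1-\alpha)x_k\to0$, the sequence $\langle x_k\mid\bar x-\bar z\rangle$ converges as well. Passing to the two subsequences gives $\|\bar x-\bar z\|^2=0$. □

We can now compute the affine limit and bound the nonlinear one. Here $\mathbb R_+=[0,\infty)$.

**Theorem 3.2.** *For Algorithm 3.1 the following hold.*

*(i) The affine limit is*

$$\ell_{\rm aff}=\inf_{|w|=1,\ w\ne1}\frac{\operatorname{Re}\rho(w)}{\operatorname{dist}(P(w),\mathbb R_+)}.\tag{3.7}$$

*It does not change if $A$ and $B$ are restricted to linear maps of the plane.*

*(ii) For all $\nu_1,\nu_2\ge0$,*

$$\ell^*\ge\frac{1-3\alpha}{2\,\big\|h-\nu_1-\nu_2|1+w|^2\big\|_\infty}.\tag{3.8}$$

*Proof.* (i) Denote the infimum by $\ell_0$. For every $z\in\mathbb C$,

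$$\min\{\operatorname{Re}(bz):\operatorname{Re}b\ge0,\ |b|\le\gamma L\}=-\gamma L\operatorname{dist}(z,\mathbb R_+).\tag{3.9}$$

Let $B$ be affine and $\gamma L<\ell_0$. At each $w$ we have $\langle\hat v\mid\hat y\rangle=b\|\hat y\|^2$ for some $b$ with $\operatorname{Re}b\ge0$ and $|b|\le\gamma L$. By (2.1), (3.3) and (3.9), inequality (3.4) holds with $\varepsilon=(1-\gamma L/\ell_0)(1-3\alpha)/2$.

Now let $\gamma L>\ell_0$. By (3.9), there are $w\ne1$ on the circle and $b$ as above such that $a=-\rho(w)-bP(w)$ has $\operatorname{Re}a\ge0$. Let $\gamma A$ and $\gamma B$ be multiplication by $a$ and $b$ on $\mathbb C$. Then $x_k=w^{-k}$ satisfies (3.2) and does not converge.

(ii) Monotonicity of $B$ gives $\langle v\mid y\rangle\ge0$, $\langle\Delta v\mid\Delta y\rangle\ge0$ and

$$\langle|1+w|^2\Delta v\mid\Delta y\rangle=\langle(1-w^2)v\mid(1-w^2)y\rangle\ge0.$$

Since $\|\Delta v\|\le\gamma L\|\Delta y\|$, equations (3.3) and (3.6) yield

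$$\langle\rho y+Pv\mid y\rangle\ge\Big(\frac{1-3\alpha}2-\gamma L\big\|h-\nu_1-\nu_2|1+w|^2\big\|_\infty\Big)\|\Delta y\|^2.$$

Lemma 3.1 now applies. □

For (1.2) we have $\|h\|_\infty=3/2$, so (3.8) recovers the range of [1]. The condition $P'(1)=0$ costs no generality. Without it, the quotient in (3.7) tends to zero as $w\to1$, and the planar example above fails to converge at every step size.

Suppose next that $P(-1)<0$, and put

$$\beta=\frac{2(1+\alpha)}{|P(-1)|}.$$

The scalar problem $A=0$, $B=L\,\mathrm{Id}$ has the orbit $x_k=(-1)^k$ when $\gamma L=\beta$. We show that a nonlinear problem always fails earlier.

**Theorem 3.3.** *Assume that $P(-1)<0$. There is a strongly monotone, $L$-Lipschitz operator $B$ on $\mathbb R^4$, with $B0=0$ and $\gamma L<\beta$, for which Algorithm 3.1 with $A=0$ has a nonconstant periodic orbit.*

*Proof.* Let $T$ be a large odd integer. Put $\theta=2\pi/T$ and $\zeta=-e^{i\theta/2}$. Both $\zeta$ and $\zeta^2=e^{i\theta}$ are primitive $T$-th roots of unity. In $\mathbb C^2$, consider

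$$x_k=(y_k,z_k)=(R\zeta^{2k},\zeta^k),\qquad R=\frac{\sqrt\beta}{4\theta}.$$

Put $b(w)=-\rho(w)/P(w)$, $b_1=b(\zeta^{-2})$ and $b_2=b(\zeta^{-1})$. By (3.2), $(x_k)$ is an orbit provided that

$$\gamma Bx_k=(b_1y_k,b_2z_k)\quad\text{for all }k.\tag{3.10}$$

As $T\to\infty$, formulas (2.2) and (3.3) give

$$b_1=O(\theta),\qquad\operatorname{Re}b_1\ge-\theta^2/2+O(\theta^3).$$

Moreover, $b_2\to\beta$. Since $s\mapsto|b(-e^{is})|$ is even and smooth near $0$, we also have $|b_2|=\beta+O(\theta^2)$.

Let $\delta=\theta/16$, and prescribe

$$E_1(y_k)=\delta b_2z_k,\qquad E_2(z_k)=-\theta^2y_k,\qquad E_1(0)=E_2(0)=0.$$

Distinct points $y_k$ are at distance at least $2R\sin(\theta/2)$, and $|y_k-y_l|\le2R|z_k-z_l|$. Hence $E_1$ and $E_2$ are Lipschitz on their domains, with constants

$$L_1=\frac{\delta|b_2|}{R\sin(\theta/2)}=\frac{\theta\sqrt\beta}2(1+o(1)),\qquad L_2=2\theta^2R=\frac{\theta\sqrt\beta}2.$$

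Extend both maps to $\mathbb C$ by (F2), and define

$$\gamma B(y,z)=\big((b_1+\theta^2)y+E_2(z),\ (1-\delta)b_2z+E_1(y)\big).$$

Then $B0=0$ and (3.10) holds.

For two points whose difference is $(y,z)$, the monotonicity pairing of $\gamma B$ is at least

$$\operatorname{Re}(b_1+\theta^2)|y|^2+(1-\delta)(\operatorname{Re}b_2)|z|^2-(L_1+L_2)|y||z|.$$

Four times the product of the first two coefficients is at least $2\beta\theta^2(1+o(1))$, whereas $(L_1+L_2)^2=\beta\theta^2(1+o(1))$. So $B$ is strongly monotone for large $T$.

Finally, the squared Lipschitz constant of $\gamma B$ is at most

$$|b_1+\theta^2|^2+L_1^2+L_2^2+(1-\delta)^2|b_2|^2=\beta^2\Big(1-\frac\theta8\Big)+O(\theta^2).$$

This is smaller than $\beta^2$ for large $T$. □

**Corollary 3.4.** *Consider (1.2) with $A=0$ and $0\le\alpha\le1/4$. If $\gamma L<2(1+\alpha)/5$, the method converges to a solution for every affine monotone $L$-Lipschitz operator on $\mathbb R^d$ that has a zero. This constant cannot be increased. Nevertheless, for some $\gamma L<2(1+\alpha)/5$, the method cycles on a strongly monotone $L$-Lipschitz operator on $\mathbb R^4$.*

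*Proof.* Here $P(-1)=-5$, so $\beta=2(1+\alpha)/5$. The last two assertions follow from the scalar example and Theorem 3.3.

For the first assertion we may take $B$ linear. Monotonicity gives $\mathbb R^d=\ker B\oplus\operatorname{ran}B$. On $\ker B$ the iterates converge because $\alpha<1$. On $\operatorname{ran}B$ the eigenvalues of $\gamma B$ lie in the connected set

$$Z=\{b:\operatorname{Re}b\ge0,\ 0<|b|<\beta\}.$$

It suffices to show that $\rho+bP$ has no root in $|w|\le1$ when $b\in Z$. This is true for small $b>0$, since the root at $1$ moves to $1+b/(1-\alpha)+O(b^2)$. By continuity, we need only exclude roots on the unit circle.

On the circle, direct expansion gives $|P|^2=1+D+\frac54D^2$ and

$$\operatorname{Re}(\rho\overline P)=\frac D4\big(2-6\alpha+(1-\alpha)D-D^2\big),$$

$$25|\rho|^2-4(1+\alpha)^2|P|^2=(4-D)\big(5(1-3\alpha+\alpha^2)D-(1+\alpha)^2\big).$$

At a root we have $b=-\rho/P$ and $D>0$. If $D<1$, the first expression is positive, so $\operatorname{Re}b<0$. If $D\ge1$, the second is nonnegative, because $5(1-3\alpha+\alpha^2)\ge25/16\ge(1+\alpha)^2$. Then $|b|\ge\beta$. In both cases $b\notin Z$. □

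To find the largest possible gap we need a second construction. Let $p$, $\omega$ and $\lambda_a$ be as in (F4). Index the standard basis $(e_l)$ of $\mathbb R^p$ modulo $p$, and define

$$Se_l=e_{l-1},\qquad U=\frac1{\sqrt p}\sum_{j\bmod p}\lambda_jS^j.$$

This is Paley's matrix, normalized. It is symmetric, and its entries are at most $p^{-1/2}$ in absolute value. On the Fourier vector where $S$ has eigenvalue $\omega^a$, it has eigenvalue $\lambda_a$. Hence $\|U\|=1$, and about half of its eigenvalues equal $-1$. Even so, a monotone operator can imitate $U$ on sparse vectors.

**Lemma 3.5.** *Let $0<\varepsilon\le1$, $r=e^{-2/\varepsilon}$ and $R\ge1$, and suppose that $2R^2\le\varepsilon r^4\sqrt p$. There is a smooth, monotone, $(1+9\varepsilon)$-Lipschitz map $G\colon\mathbb R^p\to\mathbb R^p$ that commutes with $S$, vanishes at $0$, and satisfies*

$$\|Gx-4\varepsilon x-Ux\|\le R^2/\sqrt p\qquad\text{for all }x\in\mathbb Z^p\text{ with }\|x\|_1\le R.\tag{3.11}$$

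*Proof.* Choose a smooth function $\chi$ with values in $[0,1]$ such that $\chi=0$ on $[0,r]$, $\chi=1$ on $[1,\infty)$ and $|s\chi'(s)|\le\varepsilon$. This is possible because $\log(1/r)=2/\varepsilon$. Put $\psi(s)=1-\chi(rs/R)$.

Let $V_l$ be the $p\times2$ matrix with columns $e_l$ and $Ue_l$, and let $\Omega(s_1,s_2)=(-s_2,s_1)$. With $\xi_l=V_l^{\mathsf T}x=(x_l,(Ux)_l)$, define

$$W(x)=\sum_l\chi(|\xi_l|)V_l\Omega V_l^{\mathsf T},\qquad Gx=4\varepsilon x+\psi(\|x\|)W(x)x.$$

The matrix $W(x)$ is skew. The map $G$ is smooth, commutes with $S$, and vanishes at $0$. For $\|x\|>R/r$ it equals $4\varepsilon x$.

Let $\|x\|\le R/r$ and $I=\{l:|\xi_l|>r\}$. Since $\sum_l|\xi_l|^2\le2\|x\|^2$, we have $|I|\le2R^2/r^4\le\varepsilon\sqrt p$. If $y$ and $z$ are supported in $I$, then

$$|\langle y\mid Uz\rangle|\le\|y\|_1\|z\|_1/\sqrt p\le\varepsilon\|y\|\|z\|,$$

and so $\|y+Uz\|^2\le(1+\varepsilon)(\|y\|^2+\|z\|^2)$. Consequently, for any $2\times2$ matrices $C_l$,

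$$\Big\|\sum_{l\in I}V_lC_lV_l^{\mathsf T}\Big\|\le(1+\varepsilon)\max_l\|C_l\|.$$

In particular, $\|W(x)\|\le1+\varepsilon$.

The Jacobian of $G$ at $x$ is

$$4\varepsilon\,\mathrm{Id}+\psi W+\psi\sum_{l\in I}V_l\,\frac{\chi'(|\xi_l|)}{|\xi_l|}\Omega\xi_l\xi_l^{\mathsf T}\,V_l^{\mathsf T}+\frac{\psi'(\|x\|)}{\|x\|}Wxx^{\mathsf T}.$$

Each of the last two terms has norm at most $\varepsilon(1+\varepsilon)\le2\varepsilon$. Thus the Jacobian has positive semidefinite symmetric part and norm at most $1+9\varepsilon$. This proves monotonicity and the Lipschitz bound.

Finally, let $x\in\mathbb Z^p$ with $\|x\|_1\le R$. Then $\psi(\|x\|)=1$ and $|(Ux)_l|\le R/\sqrt p\le r$ for every $l$. So $\chi(|\xi_l|)$ equals $1$ if $x_l\neq0$ and $0$ otherwise. Therefore

$$Gx=4\varepsilon x+Ux-\sum_{l:\,x_l\ne0}(Ux)_le_l.$$

The sum has at most $R$ terms, and (3.11) follows. □

We are ready for the main result.

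**Theorem 3.6.** *Let $\alpha=0$, and let $\Gamma_m$ be the supremum of $\ell_{\rm aff}/\ell^*$ over all reflected weights $c_0,\dots,c_{m-1}$. There is an absolute constant $C$ such that*

$$\Gamma_m\le\frac2\pi\log m+C\quad\text{for all }m\ge2,\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\Gamma_m}{\log m}=\frac2\pi.$$

*Proof.* **Step 1: the upper bound.** Since $\operatorname{Im}P=D\operatorname{Im}h$, Theorem 3.2 gives

$$\ell_{\rm aff}\le\frac1{2\|\operatorname{Im}h\|_\infty},\qquad\ell^*\ge\frac1{2\|h\|_\infty}.$$

As $h(0)=0$ and $\deg h<m$,

$$\operatorname{Re}h(e^{i\theta})=\frac1\pi\int_{-\pi}^\pi\operatorname{Im}h(e^{i(\theta+s)})\sum_{j=1}^m\sin js\,ds.$$

The sum equals $\frac{1-\cos ms}{2\tan(s/2)}+\frac12\sin ms$. Hence

$$\frac{\|\operatorname{Re}h\|_\infty}{\|\operatorname{Im}h\|_\infty}\le\frac2\pi\int_0^{\pi m}\frac{1-\cos s}s\,ds+1=\frac2\pi\log m+O(1).$$

This proves the upper bound.

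**Step 2: choice of the weights.** Fix a small $\varepsilon>0$ and let $m\to\infty$. By (F4), choose a prime $p\equiv1\pmod4$ between $e^{\sqrt{\log m}}$ and $2e^{\sqrt{\log m}}$. Thus $\log p=o(\log m)$, while $p$ grows faster than every power of $\log m$. Put $N=p^3$ and

$$K(w)=\frac2\pi\sum_{j=1}^{m-1}\Big(\frac1{\max(j,N)}-\frac1m\Big)w^j.$$

The coefficients of $K$ are positive, nonincreasing and at most $1/N$. Moreover, $\frac\pi2\operatorname{Im}K$ is the difference of the sums in (F3) for $n=m$ and $n=N$. On the unit circle we therefore have

$$|\operatorname{Im}K|\le1,\qquad|K(w)|\le\frac2{N|1-w|},\qquad|K(w)|\le K(1)=\Big(\frac2\pi+o(1)\Big)\log m.\tag{3.12}$$

The middle bound follows on multiplying $K$ by $1-w$.

Let $M=K(1)/\varepsilon$ and $\mathcal I=\{a\bmod p:|1-\omega^a|^2\le1/(4M)\}$. Define

$$H(w)=-\frac1\varepsilon\sum_{a\in\mathcal I}\lambda_aK(\omega^{-a}w),\qquad h(w)=H(w)+(1-H'(0))w.$$

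Since $\mathcal I=-\mathcal I$ and $\lambda_{-a}=\lambda_a$, the polynomial $h$ is real. It has degree at most $m-1$, with $h(0)=0$ and $h'(0)=1$. So it defines reflected weights.

Given $w$ on the circle, let $\omega^a$ be a nearest $p$-th root of unity. All other roots are at distance at least $2/p$ from $w$. By (3.12), their total contribution to $H(w)$ is at most $1/(\varepsilon p)$. Also $|H'(0)|\le1/(\varepsilon p^2)$. For large $m$ we obtain

$$\Big|h(w)+\frac1\varepsilon\mathbf 1_{\mathcal I}(a)\lambda_aK(\omega^{-a}w)\Big|\le2.\tag{3.13}$$

If $a\notin\mathcal I$, then $\operatorname{dist}(P(w),\mathbb R_+)\le D|h|\le2D$. If $a\in\mathcal I$, then $D\le1/(2M)$ and $|h|\le M+2$, so $\operatorname{Re}P(w)\ge0$. In that case

$$\operatorname{dist}(P(w),\mathbb R_+)=D|\operatorname{Im}h|\le(\varepsilon^{-1}+2)D.$$

By (3.7),

$$\ell_{\rm aff}\ge\frac\varepsilon{2(1+2\varepsilon)}.\tag{3.14}$$

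**Step 3: a periodic sequence.** Let $n=\lceil M^{1/2}\varepsilon^{-1/4}\rceil$ and $R=n^4$. For large $m$, Lemma 3.5 applies and $p>16n$. Put

$$\gamma B=\frac\kappa M\,G,$$

where $\kappa\in(1/2,1]$ will be chosen below. Define

$$x_0=(\mathrm{Id}+S+\dots+S^{n-1})^4e_0,\qquad x_k=S^{-k}x_0.$$

The vector $x_0$ has nonnegative integer entries with sum $R$, supported on at most $4n$ consecutive indices. In particular, $\|x_0\|\ge n^{7/2}/2$.

Write $\nabla=\mathrm{Id}-S$. Let $Q$ be either $\mathrm{Id}$ or $\mathrm{Id}-S^j$ with $1\le j\le p/2$, and put $z=Qx_0$. We claim that

$$\|z\|\le8n\|\nabla z\|,\qquad\|\nabla^2z\|\le\frac{640}n\|\nabla z\|,\qquad\|\nabla z\|\ge1.\tag{3.15}$$

The vector $z$ is a nonzero integer vector with at most $8n<p$ nonzero entries. This gives the third inequality. The first follows by applying the Cauchy–Schwarz inequality on each run of nonzero entries.

For the second, it suffices to prove $\|\nabla^2z\|\le80n^{-2}\|z\|$. From $\nabla(\mathrm{Id}+\dots+S^{n-1})=\mathrm{Id}-S^n$ we get

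$$\|\nabla^2x_0\|\le4n^{3/2},\qquad\|\nabla^3x_0\|\le8n^{1/2}.$$

This settles the case $Q=\mathrm{Id}$. For $Q=\mathrm{Id}-S^j$ it gives

$$\|\nabla^2z\|\le8n^{3/2}\min(1,j/n).$$

Let $q=\lceil4n/j\rceil$. Since $4n\le qj\le p-4n$, the vectors $x_0$ and $S^{qj}x_0$ have disjoint supports. Thus $\|x_0\|\le\|(\mathrm{Id}-S^{qj})x_0\|\le q\|z\|$, and

$$\|z\|\ge\frac1{10}n^{7/2}\min(1,j/n).$$

The claim follows.

**Step 4: construction of $A$.** Put

$$u_k=-(x_k-x_{k-1})-\gamma(PBx)_k.$$

Because $B$ commutes with $S$, we have $u_k=S^{-k}u_0$, where $u_0=-\nabla x_0-\gamma P(S)Bx_0$. Therefore the pairs $(x_k,u_k)$, together with $(0,0)$, form a monotone set if $\langle Qu_0\mid z\rangle\ge0$ for every $Q$ of Step 3.

Write $Gx_0=(4\varepsilon\,\mathrm{Id}+U)x_0+d$. Using $P(S)=\mathrm{Id}+\nabla^{\mathsf T}\nabla h(S)$, we find

$$\begin{aligned}\langle Qu_0\mid z\rangle={}&-\frac12\|\nabla z\|^2-\frac\kappa M\big\langle h(S)(4\varepsilon\,\mathrm{Id}+U)\nabla z\mid\nabla z\big\rangle\\&-\frac{4\varepsilon\kappa}M\|z\|^2-\frac\kappa M\langle Uz\mid z\rangle-\frac\kappa M\langle P(S)Qd\mid z\rangle.\end{aligned}\tag{3.16}$$

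The last two terms tend to zero uniformly in $Q$. Indeed, $\|z\|_1\le2R$, $\|d\|\le R^2/\sqrt p$ and $\|P\|_\infty\le4M+9$. So both terms are bounded by a power of $\log m$ divided by $\sqrt p$.

By (3.15) and $n^2\le4M\varepsilon^{-1/2}$, the third term is at least $-1024\kappa\sqrt\varepsilon\,\|\nabla z\|^2$.

For the second term, let $\hat z_a$ be the coordinates of $z$ in the orthonormal Fourier basis, and put $D_a=|1-\omega^a|^2$. By (3.13),

$$|h(\omega^a)+M\lambda_a\mathbf 1_{\mathcal I}(a)|\le2.$$

Since $D_0=0$ and $\lambda_a^2=1$ for $a\ne0$, this gives

$$-\big\langle h(S)(4\varepsilon\,\mathrm{Id}+U)\nabla z\mid\nabla z\big\rangle\ge(1-4\varepsilon)M\sum_{a\in\mathcal I}D_a|\hat z_a|^2-4\|\nabla z\|^2.$$

The frequencies outside $\mathcal I$ carry little weight, because (3.15) implies

$$\sum_{a\notin\mathcal I}D_a|\hat z_a|^2\le4M\|\nabla^2z\|^2\le4\cdot640^2\sqrt\varepsilon\,\|\nabla z\|^2.$$

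Inserting these estimates in (3.16) and using $\|\nabla z\|\ge1$, we obtain

$$\langle Qu_0\mid z\rangle\ge\Big(\kappa(1-C_0\sqrt\varepsilon)-\frac12-o(1)\Big)\|\nabla z\|^2,$$

where $C_0$ is an absolute constant. Take $\varepsilon$ so small that $4C_0\sqrt\varepsilon\le1$, and set $\kappa=1/(2-4C_0\sqrt\varepsilon)$. For large $m$, the right-hand side is positive for every $Q$.

By (F1), there is a maximally monotone $A$ with $0\in A0$ and $u_k\in\gamma Ax_k$ for all $k$. Then $0\in\operatorname{zer}(A+B)$, and $(x_k)$ is a nonconstant periodic orbit of Algorithm 3.1. Hence $\ell^*\le(1+9\varepsilon)\kappa/M$. Together with (3.14), this gives

$$\Gamma_m\ge\frac{1-2C_0\sqrt\varepsilon}{(1+2\varepsilon)(1+9\varepsilon)}\,K(1).$$

Divide by $\log m$, let $m\to\infty$, and then let $\varepsilon\to0$. □

We close with two examples of short memory. In both, $\alpha=0$ and $A$ is an arbitrary maximally monotone operator.

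**Example 1:** *Three values.* The reflected weights are $(2+t,-1-2t,t)$, with $h=w-tw^2$.

Let $t\le0$. Choose $c\in[0,1)$ with $c=2t(2c^2-1)$, and let $w_*$ be a point of the circle with real part $c$. Then $\nu_1=\operatorname{Re}h(w_*)=c/2\ge0$. The function $|h-\nu_1|^2$ is a concave quadratic in $\cos\theta$ whose derivative vanishes at $c$. Hence $\|h-\nu_1\|_\infty=|\operatorname{Im}h(w_*)|$. Both parts of Theorem 3.2 then give

$$\ell^*=\ell_{\rm aff}=\frac1{2\sqrt{1-c^2}\,(1-2tc)}.$$

Now let $t\ge4/3$. For $D\le3$ we have

$$|h|^2=(1-t)^2+tD\le(t+3/4)^2.$$

For $D\ge3$ we have

$$(t+3/4)^2D^2-|P|^2=(4-D)\Big(\Big(\frac t2-\frac9{16}\Big)D-\frac14\Big)\ge0.$$

Thus $\operatorname{dist}(P,\mathbb R_+)\le(t+3/4)D$ on the whole circle, with equality at $w=-1$. Therefore $\ell_{\rm aff}=2/(4t+3)=\beta$, and Theorem 3.3 yields

$$\frac1{2t+2}\le\ell^*<\frac2{4t+3}=\ell_{\rm aff}.$$

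This includes the weights $(7/2,-4,3/2)$ considered in [4]. In particular, $\Gamma_2=1<\Gamma_3$.

**Example 2:** *Four values.* For every three-value method, the choice $w=i$ in (3.7) gives $\ell^*\le1/2$. A fourth value removes this obstruction. Take $h=w+w^2/14+w^3/28$, that is,

$$x_{k+1}=J_{\gamma A}\Big[x_k-\frac\gamma{28}\big(54Bx_k-25Bx_{k-1}-Bx_{k-3}\big)\Big].$$

On the unit circle,

$$h-\frac{|1+w|^2}{28}=w\Big(\frac{27}{28}+\frac i{14}(2\sin\theta+\sin2\theta)\Big).$$

Since $|2\sin\theta+\sin2\theta|\le3\sqrt3/2$, the squared modulus is at most $27/28$. By (3.8), the method converges weakly for every problem (1.1) whenever $\gamma L<\sqrt{7/27}$. This bound exceeds $1/2$.

## 4. Conclusions

Once three values of $B$ are stored, linear problems no longer determine the step size in general. For methods without inertia and with $m$ values, the affine limit exceeds the true one by a factor of at most $\frac2\pi\log m+O(1)$, and the constant $2/\pi$ is optimal. The weights that show optimality are designed for that purpose, and the dimension of the example grows with $m$.

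For method (1.2), we have proved that a gap exists on equations when $0\le\alpha\le1/4$, but we have not determined its size. Whether $\ell^*=\ell_{\rm aff}$ for (1.2) with general $A$ remains open.
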